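# Asymptotically Optimal File Dissemination among Equal Peers with Parts of Variable Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server disseminates a file of size 1 to $N$ peers over a complete network. All upload capacities are 1, scheduling is centralized, and data can be passed on only when the download that brought it is complete. Mundinger, Weber and Weiss showed that with $M$ equal parts the minimal makespan is $1+\lfloor\log_2N\rfloor/M$. We determine how far this can be improved when the file is arbitrarily divisible and peers may split and merge what they receive. With $M\ge3$ downloads per peer, a makespan of $1+O(1/M)$ is possible for every $N$, and this order is optimal for $N\ge10M$. If each upload has an overhead $\alpha$, where $1/N\le\alpha\le1$ and $N\ge4$, the minimal makespan is

$$1+\alpha\log_2N+\Theta\big(\sqrt\alpha+\alpha\log_2\log_2N\big).$$

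For $\alpha=1/\log_2N$ this is asymptotically half of what any fixed partition of the file can achieve. Our schedules use no coding, and each user handles one upload and one download at a time. The matching lower bounds allow network coding, shared uplinks and unlimited download rates. The constants are large, so the gains are asymptotic.

## 1 Introduction

A server holds a file that $N$ peers want, and each peer can help by passing on data it has finished downloading. Small uploads let the peers start helping early. Large uploads keep the number of connections, and hence the overhead, low. The usual compromise is to choose one part size for the whole dissemination. This paper shows what that compromise costs and how to avoid it.

Throughout, the file size and all upload capacities are 1, logarithms are to base 2, and implied constants are absolute.

### 1.1 P2P background and related work

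Mundinger, Weber and Weiss [12] introduced the uplink-sharing model as a benchmark for peer-to-peer (P2P) systems. For equal capacities and $M$ equal parts, their Theorems 1 and 2 give the minimal makespan $1+\lfloor\log N\rfloor/M$. They point out that overhead must limit the useful number of parts, and they leave this for further study. If every upload takes an additional time $\alpha$, their schedule takes

$$\big(M+\lfloor\log N\rfloor\big)\Big(\alpha+\frac1M\Big)\;\ge\;\Big(1+\sqrt{\alpha\lfloor\log N\rfloor}\Big)^2. \tag{1}$$

Later work treats other sharing rules and unequal capacities, for example [8, 9], but keeps the given parts as the units that are stored and forwarded.

We show that cutting the file into unequal parts, once and for all, gains almost nothing over (1). The situation changes if the size of an upload may depend on how widely its data has already spread. Rare data should travel in small uploads, which are quick, and few of them are needed. Common data should travel in large uploads.

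Without overhead, this removes the factor $\log N$ from the excess makespan of [12] while keeping the same number $M\ge3$ of downloads per peer. With overhead, it replaces the cross term $2\sqrt{\alpha\log N}$ in (1) by $O(\sqrt\alpha+\alpha\log\log N)$. We prove that this order is optimal for $1/N\le\alpha\le1$.

### 1.2 Scheduling background and related work

With one upload and one download at a time, our problem is broadcasting in the one-port linear-cost model of parallel computing. The algorithms known to us are of two kinds.

Algorithms of the first kind pipeline *fixed parts*. They include those of Johnsson and Ho [10], Kwon and Chwa [11], Bar-Noy, Kipnis and Schieber [3], Träff and Ripke [14], and Sanders, Speck and Träff [13]. The best of them attain the left side of (1).

Algorithms of the second kind split and merge data in *synchronous rounds*. The standard example scatters the file and then reassembles it everywhere. Hybrids of this with tree broadcasting [7] take about $2+\alpha\log N$. The closest theoretical work is by Beauquier, Delmas and Pérennes [4], who bound the trade-off between the number of rounds and the transmission cost on complete networks.

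The elementary lower bound is $1+\alpha\log N$. We show that it is attained within a factor $1+O(1/\sqrt{\log N})$, uniformly in $\alpha>0$. To our knowledge this is new. Neither kind of algorithm can achieve it: for suitable $\alpha$, fixed parts lose a factor tending to 2, and synchronous rounds lose a factor of at least $5/3-o(1)$.

We use several known devices: scattering and recursive doubling [7], striping over disjoint sets of forwarders [6], chaining leftover peers (compare [2]), and broadcast trees of bounded degree [5]. The main new step is to pipeline a split-and-merge broadcast at full rate, with only a constant number of downloads per peer for each block of the file.

### 1.3 Outlook

Section 2 defines the model and proves two lemmas used in the lower bounds. Section 3 treats a limited number of downloads and contains the pipelining construction. Section 4 proves the main result, for uploads with overhead. Section 5 shows that both fixed parts and synchronous rounds must be given up. Section 6 discusses limitations and open questions.

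## 2 The Uplink-Sharing Model with Overhead

The *users* are the server and the $N$ peers. A *schedule* is a finite collection of uploads, fixed in advance, after which every peer knows the file. Its *makespan* is the time at which the last upload finishes.

An upload goes from a user to a peer and has a size $\sigma>0$. It requires $\alpha+\sigma$ units of *work* from its sender, where $\alpha\ge0$ is the overhead. Each user works at a total rate of at most 1, which may be divided among its uploads in any way. Download rates are unconstrained.

The content of a peer's upload may depend only on downloads that the peer completed by the time the upload started. Without coding, the file is the interval $[0,1]$, and an upload of size $\sigma$ carries a finite union of intervals of total length $\sigma$. With coding, the file is a string of $\ell$ bits, for some $\ell$. An upload of size $\sigma$ then carries any function of the sender's knowledge that takes at most $2^{\sigma\ell}$ values.

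Our constructions obey stricter rules. A schedule is *one-port* if it uses no coding, every upload runs at full rate without interruption, and at any time each user sends at most one upload and receives at most one. This is the simultaneous send/receive model in continuous time.

A *path* is a sequence of uploads in which each is sent by the receiver of the previous one, and starts no earlier than the previous one finishes. The first lemma is the cut bound of network coding [1].

**Lemma 1.** *If a set $E$ of uploads meets every path from the server to a peer $v$, then its total size is at least 1.*

*Proof.* Without coding, every point of the file reaches $v$ along a path, so it is carried by a member of $E$.

With coding, call an upload free if it ends a path from the server that avoids $E$. An upload that is neither free nor in $E$ is sent by a peer, and all downloads that this peer completed before starting it are not free. By induction on finishing times, the contents of $E$ determine the content of every upload that is not free. No upload to $v$ is free, so the contents of $E$ determine the file. ∎

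We mostly use the following consequence. Let $E_0$ be a set of server uploads, of total size $S$. Call a path *late* if it begins with a server upload outside $E_0$, and call an upload *late* if it ends a late path. Apply Lemma 1 to $E_0$ together with the late uploads to $v$, and sum over $v$. This gives

$$N(1-S)\le\text{total size of the late uploads}. \tag{2}$$

**Lemma 2.** *Fix a user, a time interval of length $d$, and $w>0$. Consider the paths from this user whose uploads all lie in the interval and each require work at least $w$. Including the empty path, there are at most $2^{\lfloor d/w\rfloor}$ of them.*

*Proof.* We use induction on $n=\lfloor d/w\rfloor$. Order the user's qualifying uploads by finishing time. The $i$th finishes at least $iw$ after the interval begins. Hence $i\le n$, and by induction this upload begins at most $2^{n-i}$ of the paths. The total is at most $1+\sum_{i=1}^n2^{n-i}=2^n$. ∎

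In lower bounds we may *serialize the server*, that is, let it perform its uploads back to back from time 0, in the order of their original finishing times. No upload finishes later than before, so the schedule remains valid.

## 3 Solution for a Limited Number of Downloads

In the schedule of [12], each peer makes $M$ downloads. We first ask what can be achieved with the same number.

**Theorem 1.** *Let $\alpha=0$ and let $M\ge3$ be an integer. For every $N$ there is a one-port schedule with at most $M$ downloads per peer and makespan $1+O(1/M)$. Conversely, every schedule with at most $MN$ uploads in total has makespan at least*

$$1+\frac{2}{5M}-\frac2N .$$

*Thus the minimal makespan is $1+\Theta(1/M)$ for $N\ge10M$.*

We build the schedule in two steps. Both allow $\alpha\ge0$, because they are needed again in Section 4.

### 3.1 A single block

**Lemma 3.** *Suppose one of $n$ users, the root, holds data of size $b$. There is a one-port schedule that delivers it to all of them in time at most $9b+3\alpha\log(2n)$ and has the following properties.*

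1. *At any time, a user takes part in at most one upload, whether as sender or as receiver.*
2. *Each user takes part in at most 9 uploads, and is the receiver of at most 3.*
3. *The root receives nothing, and every other user receives a total size of exactly $b$.*

*Proof.* We define a procedure $G_k$ on $2\cdot4^k-1$ users. It takes data from one *input* user to $4^k$ *output* users. In $G_0$ a single user is both input and output. For $k\ge1$ there are three phases.

- The input sends the two halves of its data, one after the other, to the inputs of two disjoint copies of $G_{k-1}$.
- The two copies run in parallel, each on its own half.
- The outputs of one copy are paired with those of the other. Each pair serves four new users, indexed by $\mathbb Z_4$, in four steps. In step $i$, one member sends its half to user $i$ and the other sends its half to user $i+1$. The new users are the outputs of $G_k$.

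The number of users is $1+2(2\cdot4^{k-1}-1)+4^k=2\cdot4^k-1$, as required. The duration satisfies $t_0(b)=0$ and

$$t_k(b)=t_{k-1}(b/2)+6(\alpha+b/2),$$

so $t_k(b)\le6b+6k\alpha$. Each user receives at most twice, sends at most four times, and never receives data it already has.

Run $G_k$ from the root, with $k$ maximal subject to $2\cdot4^k-1\le n$. Then $4^k\le n<8\cdot4^k$. Let $A$ be the set of outputs, and repeat the following step three times. As many members of $A$ as possible are matched with distinct users outside $A$. Each sends its partner exactly the data that the partner lacks, if any, and the partner joins $A$.

After these steps, $A$ contains all users. The total time is at most $9b+(6k+3)\alpha\le9b+3\alpha\log(2n)$. The last three steps involve each user in at most three uploads, and in at most one as receiver. Properties 1–3 follow. ∎

With $\alpha=0$, three downloads per peer therefore give a makespan of at most 9 for every $N$. Without coding, two downloads do not give a bounded makespan. To see this, call an upload big if its size is at least $1/2$. Every peer receives a big upload, and must have completed one before it can send one. Every peer is therefore reached by a path of big uploads, and Lemma 2 gives a makespan of at least $\frac12\log(N+1)$.

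### 3.2 Many blocks

Repeating Lemma 3 block by block would leave most of the capacity unused. We run eleven copies of it side by side, and use their idle capacity to exchange data between the copies.

We need a simple packing fact. Suppose that $h$ items of size $b$ may be cut into pieces, and that a piece of size $\sigma$ occupies an unbroken stretch of time $\alpha+\sigma$.

> **(P)** Any $q$ disjoint intervals of total length at least $hb+(q+h-1)\alpha$ can hold all the items, using at most $q+h-1$ pieces.

To see this, go through the items and intervals in order. If at most $\alpha$ remains of the current interval, discard it. Otherwise, place as much of the current item as fits. Each move finishes an item or an interval, so the process stops within $q+h-1$ moves. Each move spends at most $\alpha$ on anything other than data. Hence the intervals cannot run out before the items do.

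**Lemma 4.** *Cut the file into $J$ equal blocks, and let*

$$\tau\ge\max\{1/J+29\alpha,\ 17\alpha\log(2N)\}.$$

*There is a one-port schedule consisting of at most $J+12$ periods of length $\tau$, in which each peer makes at most $29(J+2)$ downloads. Every upload lies within one period, and the server does not use block $j$ before period $j$.*

*Proof.* Suppose first that $N=11n$. Arrange the peers in rows $r\in\mathbb Z_{11}$ and columns $1,\dots,n$. Cut block $j$ into slices $X(j,r)$, $r\in\mathbb Z_{11}$, of size $b=1/(11J)$. In each period $p=1,\dots,J+2$ we carry out three tasks.

- **(A)** For each $r$, the server gives $X(p,r)$ to the peer in row $r$ of column 1.
- **(B)** Each row $r$ disseminates $X(p-1,r)$ by Lemma 3, with its root in column 1. All rows use the same timetable.
- **(C)** For each $r'\ne r$, every peer in row $r$ obtains $X(p-2,r')$ from peers in row $r'$.

Uploads that refer to a block outside $1,\dots,J$ keep their place in the timetable but are not performed. Each task uses only data that its senders hold at the start of the period, and together the tasks deliver the whole file. It remains to fit them into one period.

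Task (B) fits because

$$9b+3\alpha\log(2n)\le\tfrac9{11}\tau+\tfrac3{17}\tau\le\tau .$$

By property 1, at each instant a column is either sending to one other column in (B), receiving from one, or idle. Define its *supplier* as follows.

| State of column $c$ in (B) | Supplier of $c$ |
|---|---|
| sending to column $c'$ | $c'$ |
| idle | $c$ itself |
| receiving | none |

A column that has a supplier is not downloading in (B), and its supplier is not uploading in (B). No column supplies two columns at once. By property 2, the period splits, for each column, into at most 19 intervals. Each interval is either a single upload of (B) or an idle stretch, so the supplier is constant on it.

**Case 1: a column $c\ne1$.** Suppose it receives in $d$ of its intervals. By property 3, these have total length $b+d\alpha$. The other intervals number at most $19-d$, and their total length is at least $10b+(29-d)\alpha$. By (P) they can hold ten items of size $b$, indexed by $i=1,\dots,10$, in at most $28-d$ pieces.

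During a piece of item $i$, for every $r$, the peer in row $r$ of column $c$ downloads the corresponding piece of $X(p-2,r+i)$. Its source is the peer in row $r+i$ of the supplier. Since $r\mapsto r+i$ is a permutation, no peer sends two uploads at once. This completes (C) for column $c$.

**Case 2: column 1.** This column never receives in (B), and $\tau\ge11b+29\alpha$. By (P) its intervals can hold eleven items, indexed by $i\in\mathbb Z_{11}$, in at most 29 pieces.

During a piece of item $i$, the peer in row $i$ downloads the corresponding piece of $X(p,i)$ from the server. The peer in each row $r\ne i$ downloads the corresponding piece of $X(p-2,2i-r)$ from the peer in row $2i-r$ of the supplier. Again the senders are distinct. Since 11 is odd, $2i-r$ runs through all rows other than $r$ as $i$ does. This completes (A), and (C) for column 1.

In both cases a peer makes at most 29 downloads per period.

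Finally, let $N=11n+a$ with $1\le a\le10$. Place $a$ peers in a chain behind the server, so that the $i$th of them receives all of block $j$ in period $j+i-1$. The last one acts as the server for the remaining $11n$ peers, if there are any. This adds $a$ periods. ∎

### 3.3 Proof of Theorem 1

For $M<87$, apply Lemma 3 to all $N+1$ users. For $M\ge87$, apply Lemma 4 with $J=\lfloor M/29\rfloor-2$ and $\tau=1/J$. Then $J\ge M/116$, and the makespan is at most $1+12/J$.

For the converse, let $T$ be the makespan. Write $s_e$ and $\sigma_e$ for the starting time and size of an upload $e$. Sums over $e$ will range over the uploads sent by peers.

Let $E_0$ consist of the server uploads finished by time $t$. Its size is at most $t$, and every late upload is sent by the server or starts after $t$. By (2),

$$N(1-t)\le T+\sum_{e:\,s_e>t}\sigma_e .$$

Integrating over $0\le t\le1$ gives $N/2\le T+\sum_e\sigma_es_e$.

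List the uploads of one peer in decreasing order of starting time, and let $U$ be their total size. Then $s_i\le T-(\sigma_1+\dots+\sigma_i)$, so

$$\sum_i\sigma_is_i\le UT-\frac{U^2}2-\frac12\sum_i\sigma_i^2\le\frac{T^2}2-\frac12\sum_i\sigma_i^2 .$$

Summing over the peers yields $N\le2T+NT^2-\sum_e\sigma_e^2$. The peers send a total size of at least $N-T$ in at most $MN$ uploads, so Cauchy–Schwarz gives $\sum_e\sigma_e^2\ge(N-2T)/M$. Therefore

$$1+1/M\le T^2+4T/N\le(T+2/N)^2 .$$

The result follows because $\sqrt{1+z}\ge1+2z/5$ for $0\le z\le1$. ∎

## 4 Solution with Overhead

We now drop the limit on the number of downloads and charge for each upload instead.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following properties. Let $N\ge4$ and $\alpha>0$, and put $\delta=\sqrt\alpha+\alpha\log\log N$.*

1. *Every schedule has makespan at least $1+\alpha\log N$. If $1/N\le\alpha\le1$, every schedule has makespan at least $1+\alpha\log N+c_1\delta$.*
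2. *There is a one-port schedule with makespan at most $1+\alpha\log N+c_2\delta$.*

Since $2\sqrt{\alpha\log N}\le1+\alpha\log N$, it follows that for all $\alpha>0$ the minimal makespan is

$$\big(1+O(1/\sqrt{\log N})\big)\,(1+\alpha\log N).$$

### 4.1 Lower bounds

The two terms of $\delta$ have different causes. The term $\alpha\log\log N$ arises because a fast path consists of small uploads, so each peer needs many such paths. The term $\sqrt\alpha$ arises because the server must either make many uploads or keep the peers waiting during a long one.

**Lemma 5.** *For $\alpha>0$, the makespan $T$ of every schedule satisfies*

$$T\ge1+\alpha\log(N+1). \tag{3}$$

*If $N\ge8$ and $0<\alpha\le1$, then also*

$$T\ge1+\alpha\log N+\alpha\log\log N-4\alpha, \tag{4}$$

$$T\ge1+\alpha\log N+\sqrt\alpha-4\alpha-2/N. \tag{5}$$

*Proof.* Serialize the server. Let its uploads have sizes $\sigma_1,\sigma_2,\dots$, and put $S_m=\sigma_1+\dots+\sigma_m$. Upload $m$ finishes at time $f_m=S_m+m\alpha$. By Lemma 1, the sizes add up to at least 1. Write $y=(T-1)/\alpha$. In each part of the proof we choose an index $m$, and let $E_0$ be the first $m-1$ server uploads.

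**Proof of (3).** This is the elementary bound. Take the least $m$ with $S_m\ge1$. By Lemma 1, every peer is the end of a late path. Upload $m+i$ finishes no earlier than $1+(i+1)\alpha$. Lemma 2 with $w=\alpha$ therefore gives

$$N\le\sum_{i=0}^{\lfloor y\rfloor-1}2^{\lfloor y\rfloor-i-1}\le2^y-1 .$$

**Proof of (4).** Take the least $m$ with $S_m>1-\alpha$. Then upload $m+i$ finishes no earlier than $1+i\alpha$. Define the *width* of a path as the size of its smallest upload.

Fix a peer $v$ and choose a smallest upload on every late path to $v$. Together with $E_0$, these uploads meet all paths from the server to $v$. By Lemma 1, the widths of the late paths to $v$ add up to at least $\alpha$. This remains true if each width is truncated at $\alpha$. Summing over $v$, we obtain

$$N\le\int_0^1P(z)\,dz,$$

where $P(z)$ is the number of late paths of width at least $\alpha z$.

Apply Lemma 2 with $w=\alpha(1+z)$. For $0\le z\le1$ we have $\frac12\le\frac1{1+z}\le1-\frac z2$, so

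$$P(z)\le\sum_{i\ge0}2^{(y-i)/(1+z)}\le\frac{2^{\,y-yz/2}}{1-2^{-1/2}} .$$

Integration gives

$$N\le\frac{2}{(1-2^{-1/2})\ln2}\cdot\frac{2^y}{y}\le\frac{16\cdot2^y}{y}.$$

Since $y\ge\log N$ by (3), we conclude that $y\ge\log N+\log\log N-4$.

**Proof of (5).** By (3) we may assume $\alpha<1/16$. We may also assume $T\le2+\alpha\log N$. Put

$$\varepsilon=4\alpha+2/N\le\tfrac12,\qquad\lambda=T-1-\alpha\log N+\varepsilon>0 .$$

Take any $m\ge1$ with $S_{m-1}<1-\varepsilon$. Since $f_{m+i}\ge f_m+i\alpha$, Lemma 2 shows that at most $2^{(t-f_m)/\alpha+1}$ late paths finish by time $t$. The $j$th peer to be reached by a late path is therefore reached no earlier than $f_m+\alpha(\log j-1)$. It cannot start a late upload before then. Writing $z^+=\max\{z,0\}$, we obtain from (2)

$$\begin{aligned}
N(1-S_{m-1})&\le T+\sum_{j=1}^N\big(T-f_m-\alpha\log j+\alpha\big)^+\\
&\le T+N\big(T-f_m-\alpha\log N\big)^++3\alpha N .
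\end{aligned}$$

The second step uses $\sum_j\log(N/j)\le N\log e$. As $T/N\le2/N+\alpha$, it follows that

$$0<1-S_{m-1}-\varepsilon\le T-f_m-\alpha\log N .$$

Substituting $f_m=S_m+m\alpha$ gives $\sigma_m\le\lambda-m\alpha$.

The server uploads with $S_{m-1}<1-\varepsilon$ have total size at least $1-\varepsilon$. Hence

$$\frac12\le\sum_{m\ge1}(\lambda-m\alpha)^+\le\frac{\lambda^2}{2\alpha}.$$

So $\lambda\ge\sqrt\alpha$, which is (5). ∎

*Proof of Theorem 2, part 1.* The first assertion follows from (3). Let $1/N\le\alpha\le1$. For $N\ge8$, the average of (4) and (5) gives

$$T-1-\alpha\log N\ge\delta/2-5\alpha .$$

This is at least $\delta/4$ when $\log\log N\ge20$. For the finitely many remaining $N$, the quantity $\delta$ is bounded, and (3) bounds the left side below by $N^{-1}\log(1+1/N)>0$. ∎

### 4.2 A schedule that attains the bounds

Lemma 4 alone gives a makespan of $1+O(\sqrt\alpha+\alpha\log N)$. To reduce the coefficient of $\alpha\log N$ to 1, we use that lemma only inside cells of $O(\log N)$ peers. Blocks travel between cells in very small pieces, and the cells take turns at forwarding them.

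*Proof of Theorem 2, part 2.* We first choose parameters for applying Lemma 4 to at most $n$ peers. Put

$$\eta=\sqrt\alpha+17\alpha\log(2n),\qquad J=\max\{1,\lfloor1/\eta\rfloor\},\qquad\tau=\max\{1/J+29\alpha,\ \eta\}.$$

If $\eta\le1$, then $\eta\le1/J\le2\eta$ and $J\alpha\le\sqrt\alpha$. If $\eta>1$, then $J=1$ and $\tau\le3\eta$. In both cases,

$$\tau\le4\eta,\qquad J\tau\le1+29\eta,\qquad J\le\max\{1,\alpha^{-1/2}\}. \tag{6}$$

Write $L=\log N$, and let $N_0$ be a sufficiently large absolute constant.

**Case 1: $N\le N_0$ or $\alpha\le L^{-2}$.** Take $n=N$. Then $\eta=O(\delta)$, and Lemma 4 gives a makespan of at most $(J+12)\tau\le1+O(\delta)$.

**Case 2: $N>N_0$ and $\alpha>L^{-2}$.** Choose $K=2^k$ with $2L\le K<4L$, and take $n=2K$. Again $\eta=O(\delta)$. By (6), $J\le L\le K/2$. Write $B=1/J$ for the block size, and note that $B+\alpha\le\tau$ and $(k+1)\alpha\le\tau$.

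Divide the peers into $Q=\lfloor N/(K+1)\rfloor$ *cells*, each with between $K+1$ and $2K+1$ members. In each cell, choose one *gateway* and $K$ other members, called *couriers* and numbered $1,\dots,K$.

Since $N>N_0$, we have $Q\ge K$, and hence $J\lceil Q/K\rceil\le Q$. We can therefore form $J$ disjoint *teams* of $\lceil Q/K\rceil$ cells each. Team $j$ brings block $j$ to all the gateways in four stages. The times below are measured from $(j-1)\tau$.

*Stage 1, during $[0,3\tau]$.* The server uploads block $j$ to one courier in the first cell of the team. This takes at most $\tau$, so the server's uploads to different teams do not overlap. The block is then scattered within that cell in $k$ steps. In each step, every courier responsible for a segment hands half of it to a new courier. After a further time of at most $B+k\alpha\le2\tau$, courier $i$ holds the $i$th of $K$ equal pieces.

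*Stage 2, during $[3\tau,4\tau+\alpha L]$.* There are $\lfloor L\rfloor$ steps, each of length $\alpha+B/K$. They fit because $LB/K\le\tau$. In one step, a cell can pass all $K$ pieces to another cell, with courier $i$ sending to courier $i$. Each cell does this in the $k$ steps immediately after it obtains the pieces. It chooses a new cell of the team each time, as long as any remain.

If there were no shortage of new cells, the number $s_t$ of cells holding the pieces after $t$ steps would satisfy

$$s_t=2s_{t-1}-s_{t-k-1}\quad(t\ge1),\qquad s_0=1,\qquad s_t=0\quad(t<0).$$

Since $s_t\le2^t$, the ratio $s_t/2^t$ falls by at most $1/(2K)$ per step. At $t=\lfloor L\rfloor$ we get $s_t\ge\frac34\cdot2^t\ge\frac38N\ge Q$. So the whole team is reached.

*Stage 3, during $[4\tau+\alpha L,6\tau+\alpha L]$.* In every cell of the team, the couriers reassemble the block by recursive doubling. That is, they are identified with the vertices of a $k$-cube, and exchange the pieces collected so far along each dimension in turn. This takes at most $B+k\alpha\le2\tau$.

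*Stage 4, during $[6\tau+\alpha L,7\tau+\alpha L]$.* The team has at least $Q$ couriers, and each now holds the block. Every gateway downloads it from a different courier. The intervals used for different blocks do not overlap.

Put $t_0=\alpha L+7\tau$. Every gateway holds block $j$ by the absolute time $t_0+(j-1)\tau$. From time $t_0$, each cell runs the schedule of Lemma 4, with its gateway as the server. The gateway has every block in time. It only uploads in this schedule, and it only downloads in the four stages, so its two roles do not conflict.

It remains to resolve conflicts at the couriers. A cell belongs to at most one team. Its activity in Stages 1 and 2 lies in one interval of length at most

$$3\tau+(k+1)(\alpha+B/K)\le5\tau .$$

Its activity in Stages 3 and 4 lies in one interval of length $3\tau$. Divide the time after $t_0$ into slots of length $\tau$. The two intervals overlap at most $6+4=10$ slots. The cell skips these slots, and performs the periods of Lemma 4 in order in the others. This is valid because no upload crosses the end of a period, and no block is needed earlier than before.

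By (6), every cell has finished by time

$$t_0+(J+22)\tau=\alpha L+(J+29)\tau\le1+\alpha\log N+O(\delta). \qquad∎$$

## 5 Fixed Parts and Synchronous Rounds

Our schedule takes two liberties. It cuts the same data differently at different times, and it runs long and short uploads concurrently. We now show that both are necessary.

### 5.1 Fixed parts of unequal size

In a *fixed-part* schedule, the file is cut once into $M$ parts of arbitrary positive sizes, and every upload carries exactly one part, uncoded. Uplinks may be shared.

**Theorem 3.** *For $N\ge8$ and $\alpha\ge0$, every fixed-part schedule has makespan*

$$T\ge\Big(1-\frac1{2N}\Big)(1+M\alpha)\Big(1+\frac{\log N-3}M\Big)\ge\Big(1-\frac1{2N}\Big)\Big(1+\sqrt{\alpha(\log N-3)}\Big)^2 .$$

*Proof.* We bound the mean time at which work is done, a familiar device in machine scheduling. Delete redundant uploads, so that each part is uploaded exactly $N$ times, and serialize the server. Number the parts in the order in which the server first sends them.

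Let $w_j$ be the work of one upload of part $j$, and let $W=\sum_jw_j=1+M\alpha$. The first upload of part $j$ starts at a time $r_j\ge w_1+\dots+w_{j-1}$.

By Lemma 2, at most $2^{(t-r_j)/w_j}$ users hold part $j$ at a time $t\ge r_j$. The work done on this part by time $t$ is therefore at most $w_j2^{(t-r_j)/w_j}/\ln2$. So a fraction $z$ of its total work $Nw_j$ cannot be done before time $r_j+w_j\log(zN\ln2)$. Integrate over $0<z<1$ and use $(\ln2)/e>1/4$. The mean time of the work on part $j$ is then at least $r_j+w_j(\log N-2)$.

Average over the parts with weights $w_j/W$. The mean time of all the work is at least

$$\frac W2+\Big(\log N-\frac52\Big)\frac{\sum_jw_j^2}W\ \ge\ \frac W2+(\log N-3)\frac WM .$$

On the other hand, the total work $NW$ is done by time $T$, at a rate of at most $N+1$. Its mean time is thus at most $T-NW/(2N+2)$. Comparing the two bounds gives the first inequality. The second is Cauchy–Schwarz. ∎

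### 5.2 Synchronous rounds

A *round-based* schedule consists of consecutive rounds. At the start of a round, each user begins at most one upload, and the round ends when all these uploads are complete. Splitting, merging and coding are allowed. The next bound is of the kind studied in [4], and we include it only for comparison.

**Theorem 4.** *Fix $x>0$ and let $\alpha=x/\log N$. As $N\to\infty$, every round-based schedule has makespan at least*

$$1+\min_{m=1,2,\dots}\Big(mx+\frac1m\Big)-o(1).$$

*Proof.* Suppose there are $R$ nonempty rounds. Define the weight of a round as the size of its largest upload, and let $S$ be the total weight. The makespan satisfies $T\ge R\alpha+S$, and we may assume $T\le x+2$.

Put $L=\log N$ and $h=\lfloor\log(N/L)\rfloor$. Split the rounds into $m+1=\lceil R/h\rceil$ runs of at most $h$ consecutive rounds. Then $R>mh$. Since $h\alpha\to x$, the number $m$ is bounded and $R\alpha\ge mx-o(1)$.

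Some run has weight at least $S/(m+1)$. Let $S_-$ and $S_+$ be the weights before and after it, and let $E_0$ consist of the server uploads before it. The number of users able to send a late upload starts at one and at most doubles in each round. So each round of the run has at most $2^h\le N/L$ late uploads. By (2),

$$N(1-S_-)\le NS/L+(N+1)S_+ .$$

Hence $1\le Sm/(m+1)+o(1)$. For large $N$ this forces $m\ge1$ and $S\ge1+1/m-o(1)$, which completes the proof. ∎

Table 1 compares the three classes. Its first row is attained by the schedule of [12], with $M=\lceil(\log N)/\sqrt x\,\rceil$ in (1).

| Schedules | Minimal makespan as $N\to\infty$ | $x=1/2$ | $x=1$ |
|---|---|---|---|
| Fixed parts | $(1+\sqrt x)^2$ | $2.91\ldots$ | $4$ |
| Round-based | at least $1+\min_m(mx+1/m)$ | $\ge2.5$ | $\ge3$ |
| One-port, or unrestricted | $1+x$ | $1.5$ | $2$ |

**Table 1.** Makespans for overhead $\alpha=x/\log N$, with $x>0$ fixed.

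## 6 Discussion

For equal capacities and large $N$, the benchmark of [12] is essentially unaffected by a change to unequal fixed parts. It ceases to be a lower bound once peers may split and merge data. The minimal makespan is then asymptotically the time to send the file once plus the time to broadcast an empty message. For $1/N\le\alpha\le1$ we have also found the order of the remainder. Network coding, uplink sharing and faster downloads do not change that order.

We have not optimized constants, and we do not claim an improvement at present network sizes. For small $\alpha$, Lemma 4 gives a coefficient of about 37 for $\sqrt\alpha$, while (5) gives 1. Finding the best coefficient would help to decide whether variable part sizes are useful in practice.

Theorem 2 does not determine the order of the remainder outside $1/N\le\alpha\le1$. For very small overheads, the fact that $N+1$ users upload while only $N$ download becomes significant, as the term $2/N$ in (5) indicates.

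Two further questions concern the other settings of [12]. One is whether the same additive form holds for unequal capacities. The other is whether a decentralized rule, which chooses the size of each upload from the age of its data, can approach the centralized optimum.
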